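# Limits of Discrete Local Minimizers in Impulsive Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local solver applied to a discretized optimal control problem gives no control over the radius of minimality of the point it returns. We study the limits of such points for impulsive Mayer problems with smooth data, polyhedral control constraints and a free terminal state.

Without state constraints, Euler's scheme on a uniform grid guarantees nothing beyond the maximum principle. Given a bound on the total variation, there is a reformulation with the same cost functional for which the limits of strict local minimizers within that bound are exactly the extremals. If the step lengths are freed and suitably penalized, every limit also satisfies a second-order condition, which contains the Goh condition and the second-variation tests for singular and bang-bang arcs. No commutativity, coercivity or switching structure is assumed.

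With box state constraints, we exhibit an open set of problems for which every epi-convergent discretization has local minimizers accumulating at a continuum of controls that are not local minimizers.

## 1 Introduction

This paper is about the theory of consistent approximations of Polak [16, 17]. That theory gives two guarantees for a sequence of discretized problems. Limits of global minimizers are global minimizers, and limits of stationary points are stationary. Limits of local minimizers are local minimizers when the radius of minimality does not depend on the mesh. A local solver cannot certify such a radius, so we ask what remains true without it.

Impulsive systems with noncommuting vector fields are defined through graph completions [6], and their Euler approximation is studied in [21]. Porto, Silva and Silva [18] apply Polak's theory to the reparametrized impulsive problem. Their Theorem 7 concludes that limits of discrete local minimizers are local minimizers, and its proof uses a uniform radius.

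For ordinary control problems, second-order conditions usually enter as hypotheses. One assumes coercivity at a continuous solution and finds a discrete solution nearby [4, 7]. A posteriori certificates of second-order sufficiency are given in [23], and local minima caused by quadrature are reported for a particular model in [5]. Here we start from arbitrary discrete local minimizers and seek second-order information about their limits.

Our contribution has three parts.

1. **Uniform grids lose second-order information.** Without state constraints, every extremal is a limit of strict local minimizers of the Euler scheme for an equivalent formulation (Theorem 1). Even with exact integration, every regular bang-bang extremal is such a limit along a subsequence, whether or not it is locally optimal (Theorem 2).
2. **Free, penalized steps retain it.** Again without state constraints, all limits of approximate second-order stationary points of a modified Euler scheme satisfy a second-order condition (Theorem 3). The limit may be any measurable control.
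3. **No scheme retains local optimality, even generically.** On an open set of problems with box state constraints, the conclusion of [18, Theorem 7] fails for every epi-convergent scheme once the uniform radius is dropped (Theorem 4).

The third phenomenon does not occur in smooth finite-dimensional programs on a compact set, which generically have finitely many stationary points [10]. It is reminiscent of the Newhouse phenomenon in dynamics [15]. Chattering and chaotic bundles of extremals are known to persist in the Hamiltonian systems of optimal control [13, 22]. Theorem 4 instead gives infinitely many separated sets of local minimizers in each single problem of an open set.

Several ingredients are borrowed. Variable knots are a standard device [14]. Second-order conditions obtained by varying time go back to Agrachev and Gamkrelidze [1], and scaled Hessians are used in interior-point methods [9]. The rounding in Theorem 1 is related to [19]. Our example is modelled on clearing policies for fluid networks [12] and is analysed by Widman's hole-filling argument [20].

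Section 2 recalls the general theory. Section 3 describes the impulsive system, and Section 4 the problem and its optimality conditions. Uniform grids are treated in Section 5, the modified scheme in Section 6, and the obstruction in Section 7. Section 8 concludes.

## 2 Theory of Consistent Approximations

Let $(\mathcal P,d)$ be a metric space whose closed balls are compact. Let $S\subset\mathcal P$ be closed and $J:S\to\mathbb R$ continuous. Consider

$$(P)\quad\min_{\Omega\in S}J(\Omega),\qquad\qquad(P_N)\quad\min_{\Delta\in S_N}F_N(\Delta).$$

Here $S_N$ is a metric space and $F_N$ is lower semicontinuous. A continuous map $\Delta\mapsto\Omega^\Delta\in\mathcal P$ is given, under which preimages of compact sets are compact. We write $\Delta^N\to\Omega$ when $\Omega^{\Delta^N}\to\Omega$.

**Definition 1.** i) The problems $(P_N)$ *epi-converge* to $(P)$ if:

- (a) for each $\Omega\in S$ there are $\Delta^N\to\Omega$ with $\limsup F_N(\Delta^N)\le J(\Omega)$;
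- (b) if $\Delta^N\to\Omega$ along a subsequence and $F_N(\Delta^N)$ is bounded above, then $\Omega\in S$ and $\liminf F_N(\Delta^N)\ge J(\Omega)$.

ii) An *optimality function* is an upper semicontinuous nonpositive function that vanishes at local minimizers.

iii) A *well* of $(P)$ is a nonempty compact set $M\subset S$ on which $J$ is constant, such that $J>J(M)$ at all other feasible points within some distance $\varepsilon>0$ of $M$.

Every point of a well is a local minimizer. The following lemma is the principle of Kohn and Sternberg [11].

**Lemma 1.** *If $(P_N)$ epi-converges to $(P)$ and $M$ is a well, then for all large $N$ there are local minimizers $\Delta^N$ of $(P_N)$ with $d(\Omega^{\Delta^N},M)\to0$.*

*Proof.* Let $\Delta^N$ minimize $F_N$ on the compact set $\{d(\Omega^\Delta,M)\le\varepsilon\}$. By (a), this set is nonempty for large $N$ and $\limsup F_N(\Delta^N)\le J(M)$. By (b), all accumulation points lie in $M$. The added constraint is therefore eventually inactive. ∎

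## 3 The Impulsive System

Consider

$$dx=f(x,u)\,dt+g(x)\,d\mu,\qquad x(0)=\xi^0\in\mathbb R^n,\qquad t\in[0,T],$$

where $T>0$, $f$ is affine in $u$, and $u(t)$ lies in a polytope. The measure $\mu$ takes values in a polyhedral cone $K\subset\mathbb R^q_+$. The columns of $g$ need not commute, so a control also specifies the path followed during each jump.

We call *modes* the vector fields $X_0,\dots,X_m$ of the following two kinds:

- the fields $f(\cdot,u)$ at the vertices $u$ of the polytope, for which we put $\tau_i=1$;
- the fields $g(\cdot)k$ at the generators $k$ of $K$, for which we put $\tau_i=0$.

We number them so that $\tau_0=1$. For a nonnegative vector $a$, we write $|a|$ for the sum of its components.

### 3.1 The Reparametrized Problem

After graph completion [6, 21], a control is described by the cumulative amount used of each mode. Thus $\mathcal P$ is the set of Lipschitz paths $\Omega:[0,1]\to\mathbb R^{m+1}$ such that

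$$\Omega(0)=0,\qquad\tau\cdot\Omega(1)=T,\qquad w:=\dot\Omega\ge0,\qquad|w|\equiv\ell .$$

The constant $\ell=|\Omega(1)|\ge T$ is the *length* of $\Omega$. With normalized generators it equals $T+\|\mu\|$. The trajectory solves

$$\dot y=\sum_iw_iX_i(y),\qquad y(0)=\xi^0. \tag{1}$$

We use the uniform distance $d$ on $\mathcal P$, so closed balls are compact. The metric of [18] is stronger, since it also measures $w$ in $L^1$.

Equation (1) makes sense for any $w\in L^1$, and its endpoint is invariant under increasing changes of parameter. We may therefore vary $w$ without preserving $|w|\equiv\ell$ and renormalize afterwards.

## 4 The Impulsive Optimal Control Problem

The problem is

$$(P)\qquad\min\ J(\Omega):=f^0(y(1)),\qquad\Omega\in\mathcal P,\qquad\max_s|y(s)|_\infty\le L .$$

**Assumption 1** (Sections 4–6). The modes and $f^0$ are $C^3$, the modes have linear growth, and $L=\infty$.

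Let $\dot p=-p\sum_iw_iDX_i(y)$ with $p(1)=Df^0(y(1))$. Define

$$\sigma_i=pX_i(y),\qquad\nu=-\frac1T\int_0^1\sigma\cdot w,\qquad\bar\sigma=\sigma+\nu\tau .$$

Then $\int\bar\sigma\cdot w=0$. The derivatives of the cost with respect to $w$ are $J'v=\int\sigma\cdot v$ and

$$J''[v,v]=D^2f^0[Y(1),Y(1)]+\int_0^1\sum_i\big(w_i\,pD^2X_i[Y,Y]+2v_i\,pDX_iY\big), \tag{2}$$

where $\dot Y=\sum_i(w_iDX_iY+v_iX_i)$ and $Y(0)=0$. The form (2) is continuous on $L^1$. We write $\alpha w$ for the componentwise product.

**Definition 2.** The control $\Omega$ is an *extremal* if $\bar\sigma_i(s)\ge0$ for all $i$ and $s$. It is a *stable extremal* if, in addition,

$$J''[\alpha w,\alpha w]\ge0\quad\text{for all }\alpha\in L^\infty\text{ with }\int\tau\cdot(\alpha w)=0. \tag{3}$$

For an extremal, $\bar\sigma_iw_i=0$ a.e., so the first condition is the maximum principle.

**Proposition 1.** *Every local minimizer is a stable extremal. Every stable extremal has the following properties.*

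*(a) The Goh condition $p[X_i,X_j]=0$ holds at a.e. $s$ with $w_i(s)w_j(s)>0$.*

*(b) Suppose the components $w_i$, $i\in I$, are bounded away from zero on an interval. Then $J''[v,v]\ge0$ for every bounded $v$ supported there, with components in $I$ and $\int\tau\cdot v=0$.*

*(c) Suppose $\Omega$ consists of finitely many arcs, each using one mode. Then the Hessian of the cost with respect to their lengths, with $T$ fixed, is positive semidefinite.*

*Proof.* At a local minimizer, $0\le J'(w'-w)=\int\bar\sigma\cdot w'$ for all $w'\ge0$ with $\int\tau\cdot w'=T$. By scaling and density, $\bar\sigma\ge0$. The controls $w\pm\varepsilon\alpha w$ are admissible for small $\varepsilon$, which gives (3).

For (b), take $\alpha_i=v_i/w_i$ on the interval for $i\in I$, and zero otherwise. For (c), take $\alpha$ constant on each arc.

For (a), let $s$ be a density point of $\{w_iw_j>0\}$. Choose four successive intervals shrinking to $s$. On each, let $v=\alpha w$ have a single nonzero component, of constant sign, with integrals $e_i,\pm e_j,-e_i,\mp e_j$ respectively. Then $Y$ is bounded and tends to zero away from $s$. By (2), $J''[v,v]\to\pm2p(DX_jX_i-DX_iX_j)(s)$. Both limits are nonnegative, so they vanish. ∎

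The inequality in (b) is the one from which the Legendre–Clebsch and Jacobi conditions on singular arcs are derived [2, 8].

**Lemma 2.** *Let $\nu'\in\mathbb R$ and $H=\min_i(\sigma_i+\nu'\tau_i)$. If $(\sigma_i+\nu'\tau_i-H)w_i=0$ a.e. for every $i$, then $H$ is constant.*

*Proof.* The derivative of a Lipschitz function vanishes a.e. on its zero set. Hence $\ell\dot H=\sum_iw_i\dot\sigma_i=\sum_{i,j}w_iw_j\,p[X_j,X_i]=0$ a.e. ∎

## 5 Approximated Problems

Let $S_N$ be the set of arrays $\Delta=(\Delta_{k,i})\ge0$, $0\le k<N$, with $\sum_k\tau\cdot\Delta_k=T$. Let $\Omega^\Delta$ be the polygon with increments $\Delta_k$, and let $s_k$ be the parameters of its vertices. Steps of zero duration in physical time are allowed. Euler's scheme is

$$y_{k+1}=y_k+\sum_i\Delta_{k,i}X_i(y_k),\qquad y_0=\xi^0,\qquad J_N(\Delta)=f^0(y_N).$$

The *uniform grid* is the subset $U_N\subset S_N$ on which all $|\Delta_k|$ are equal, so that $s_k=k/N$.

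Put $\sigma_{k,i}=\partial J_N/\partial\Delta_{k,i}$ and $h=\max_k|\Delta_k|$. For a $C^1$ function $F$, define the reduced gradient

$$\bar D_{k,i}F=\frac{\partial F}{\partial\Delta_{k,i}}-\frac{\tau_i}{T}F'(\Delta)\Delta .$$

It satisfies

$$F'(\Delta)(\Delta'-\Delta)=\sum_{k,i}\bar D_{k,i}F\ \Delta'_{k,i}\qquad(\Delta'\in S_N). \tag{4}$$

**Lemma 3.** *For controls of length at most $R$, the following hold with constants independent of $N$.*

*(a) The map $\Omega\mapsto(y,p,\sigma,\nu)$ is Lipschitz in the uniform norms.*

*(b) $J_N$ and $\sigma_{k,i}$ are bounded, and*

$$|J_N(\Delta)-J(\Omega)|+|\sigma_{k,i}-\sigma_i(s_k)|+|\bar D_{k,i}J_N-\bar\sigma_i(s_k)|\le C\big(d(\Omega^\Delta,\Omega)+h\big).$$

*(c) Suppose $\Delta^N\to\Omega$, $h\to0$, $\alpha$ is continuous, and $\max_k|\alpha^N_k-\alpha(s_k)|\to0$. Then $J_N''[\alpha^N\Delta^N,\alpha^N\Delta^N]\to J''[\alpha w,\alpha w]$.*

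*Proof.* We have $\sigma_{k,i}=p_{k+1}X_i(y_k)$, where $p_N=Df^0(y_N)$ and $p_k=p_{k+1}(I+\sum_i\Delta_{k,i}DX_i(y_k))$. Gronwall's inequality bounds $y_k$ and $p_k$.

Let $X$ be the matrix of modes. The Euler polygon $y^\Delta$ satisfies

$$y^\Delta(s)-y(s)=\int_0^s\big(X(y^\Delta)-X(y)\big)\,d\Omega^\Delta+\int_0^sX(y)\,d(\Omega^\Delta-\Omega)+O(h).$$

The second integral is $O(d(\Omega^\Delta,\Omega))$ by integration by parts, so Gronwall's inequality estimates $y^\Delta-y$. The same argument applies to the adjoint equation. Another integration by parts estimates $J_N'(\Delta)\Delta+T\nu$. This proves (b), and (a) is the same computation without the term $O(h)$.

For (c), differentiate the scheme twice along $\Delta^N+\varepsilon\alpha^N\Delta^N$. The result is Euler's scheme for (1) together with its first and second variational equations. These equations have $C^1$ coefficients. Their driving paths have bounded variation and converge uniformly to $(\Omega,\int_0^\cdot\alpha w)$, so the preceding argument applies again. ∎

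We now reformulate the problem. Let $Q(v)=\sum_{i<j}v_iv_j$. Add states $v$ and $z$, starting at zero, with $\dot v=w$ and $\dot z=DQ(v)w$. Let $(P^\Lambda)$ be the problem with terminal cost

$$f^0(y)+\Lambda\big(Q(v)-z\big).$$

Since $z\equiv Q(v)$, the problems $(P^\Lambda)$ and $(P)$ have the same cost functional and the same extremals. The Euler cost of $(P^\Lambda)$, however, is

$$J_N^\Lambda(\Delta)=J_N(\Delta)+\Lambda\sum_kQ(\Delta_k).$$

**Theorem 1.** *Suppose that Assumption 1 holds, and let $R\ge T$. There is $\Lambda_0$ such that, for $\Lambda\ge\Lambda_0$ and every $\Omega$ of length at most $R$, the following are equivalent.*

*(a) $\Omega$ is an extremal.*

*(b) For all large $N$ there are strict local minimizers $\Delta^N$ of $J^\Lambda_N$ on $U_N$, with $\Delta^N\to\Omega$.*

*(c) $\Omega$ is an accumulation point, as $N\to\infty$, of local minimizers of $J^\Lambda_N$ on $U_N$.*

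*Proof.* We first record a criterion. Suppose that $\Delta\in U_N$ uses a single mode $i_k$ in each step $k$, and that

$$\bar D_{k,j}F>\bar D_{k,i_k}F\qquad\text{for all }k\text{ and all }j\ne i_k. \tag{5}$$

Taking $\Delta'=\Delta$ in (4) gives $\sum_k\bar D_{k,i_k}F=0$. Hence, for $\Delta'\in U_N\setminus\{\Delta\}$,

$$F'(\Delta)(\Delta'-\Delta)=\sum_{k,j}(\bar D_{k,j}F-\bar D_{k,i_k}F)\Delta'_{k,j}>0 .$$

As $U_N$ is a polyhedron, $\Delta$ is a strict local minimizer of $F$.

(a)⇒(b). Let $u_{k,i}$ be the mean of $w_i/\ell$ on $[k/N,(k+1)/N]$. Consider the nonnegative matrices that have row sums one, vanish where $u$ does, and have partial column sums between the floors and ceilings of those of $u$. They form a nonempty network flow polytope, which has an integer point. This point selects modes $i_k$ with

$$u_{k,i_k}>0,\qquad\Big|\sum_{j\le k}(e_{i_j}-u_j)\Big|_\infty\le1 .$$

Put $\Delta_k=(\ell_N/N)e_{i_k}$, where $\ell_N=TN/\sum_k\tau_{i_k}=\ell+O(1/N)$. Then $\Delta\in U_N$ and $d(\Omega^\Delta,\Omega)\le C/N$.

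The function $\bar\sigma_{i_k}$ vanishes somewhere in the $k$th cell, and all $\bar\sigma_j$ are nonnegative. Lemma 3 therefore gives

$$\bar D_{k,j}J_N-\bar D_{k,i_k}J_N\ge-C_1/N,$$

where $C_1$ depends only on $R$ and the data of $(P)$. The term $\Lambda\sum_kQ(\Delta_k)$ adds $\Lambda\ell_N/N\ge\Lambda T/N$ to this difference for $j\neq i_k$. Thus (5) holds whenever $\Lambda>C_1/T$.

(b)⇒(c) is immediate.

(c)⇒(a). At a local minimizer, the right side of (4) is nonnegative on $U_N$. By scaling and density, $\sum_k\min_i\bar D_{k,i}J_N^\Lambda\ge0$. Lemma 3, applied to $(P^\Lambda)$, gives $\int H\ge0$ for $H=\min_i\bar\sigma_i$. Since $0=\int\bar\sigma\cdot w\ge\ell\int H$, equality holds. By Lemma 2, $H$ is constant, hence zero. ∎

For example, take a scalar measure with distribution function $\phi$, and $J=-\int_0^T(\phi-t)^2dt-(\phi(T)-T)^2$. Theorem 1 applies to $\phi(t)=t$, which is the strict global *maximizer*.

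A more accurate integrator does not remove the difficulty. Call an extremal *regular* if it consists of finitely many single-mode arcs and:

- away from the switching points, exactly one $\bar\sigma_i$ vanishes;
- at each switching point, exactly two vanish, and $p[X_i,X_j]\ne0$ for that pair.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\Omega$ be a regular extremal. There is an infinite set of integers $N$, with bounded gaps, for which the exact cost $\Delta\mapsto J(\Omega^\Delta)$ has strict local minimizers $\Delta^N$ on $U_N$ with $\Delta^N\to\Omega$. The derivatives of the polygons converge to $w$ in $L^1$.*

*Proof.* Let $t_1,\dots,t_a$ be the switching points. By regularity, each mode $j$ not in use at $s$ satisfies

$$\bar\sigma_j(s)\ge c\min(1,|s-t_1|,\dots,|s-t_a|).$$

For $\varepsilon>0$, consider the integers $N$ for which every $Nt_b$ is within $\varepsilon$ of an integer. These are return times of a rotation of a torus, so they have bounded gaps.

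Move each switching point to the nearest node, and rescale the length to restore $\tau\cdot\Omega(1)=T$. This changes $w$ by $O(\varepsilon/N)$ in $L^1$. By Lemma 3(a), it changes $\bar\sigma$ by $O(\varepsilon/N)$.

The reduced gradient of the exact cost is the mean of the new $\bar\sigma$ over each cell. The differences in (5) are therefore at least $(c'-C\varepsilon)/N$, with $c'>0$. Choose $\varepsilon<c'/C$. ∎

**Observation 1.** Let $T=1$, $\xi^0=0$, $dx_1=d\mu\ge0$, $dx_2=x_1dt$, and $f^0=x_1-x_2-(x_1-1)^2$. The unit impulse at $t=0$ is a regular extremal. It is not a local minimizer, since an impulse of size $a$ at $t=0$ costs $-(a-1)^2$.

For even $N$ this control belongs to $U_N$. The reduced Euler gradient for the time mode is $1-x_{1,k}$. For the impulse mode it is the physical time at the end of step $k$. Thus (5) holds, and even a constant sequence of strict discrete local minimizers can have a limit that is not locally optimal.

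## 6 Second-Order Consistent Approximations

We now let the step lengths vary. Choose numbers $\kappa_N>0$ with

$$\kappa_N\to\infty,\qquad\kappa_N/N\to0, \tag{6}$$

for instance $\kappa_N=\sqrt N$, and consider

$$(P_N)\qquad\min_{\Delta\in S_N}F_N(\Delta):=J_N(\Delta)+\frac{\kappa_N}2\sum_k|\Delta_k|^2 .$$

Define

$$\gamma_N(\Delta)=\min_{k,i}\bar D_{k,i}F_N+\min\Big\{F_N''[\alpha\Delta,\alpha\Delta]:\ \sum_{k,i}\alpha_{k,i}^2\Delta_{k,i}\le1,\ \sum_{k,i}\tau_i\alpha_{k,i}\Delta_{k,i}=0\Big\}.$$

Both terms are continuous and nonpositive. They vanish at local minimizers, by the argument of Proposition 1. Thus $\gamma_N$ is an optimality function. In the variables $\alpha_{k,i}\sqrt{\Delta_{k,i}}$, its second term is computed from a symmetric eigenvalue problem.

**Theorem 3.** *Suppose that Assumption 1 and (6) hold.*

*(a) The problems $(P_N)$ epi-converge to $(P)$. In particular, every strict local minimizer of $(P)$ is a limit of local minimizers of $(P_N)$.*

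*(b) Let $\Delta^N\in S_N$ have bounded lengths and satisfy $\gamma_N(\Delta^N)\to0$, possibly along a subsequence. Then the sequence has accumulation points, and each of them is a stable extremal. In particular, every limit of local minimizers of $(P_N)$ is a stable extremal.*

*Proof.* (a) Interpolate $\Omega$ on the uniform grid. The penalty equals $\kappa_N\ell^2/(2N)\to0$, and $J_N\to J$ by Lemma 3.

Conversely, suppose that $\Delta^N\to\Omega$ with $F_N$ bounded above. Then $\kappa_Nh^2$ is bounded, so $h\to0$ and $J_N\to J(\Omega)$. The penalty is nonnegative, so epi-convergence follows. Lemma 1 gives the last assertion of (a).

(b) Accumulation points exist by compactness. Pass to a subsequence with $\Delta=\Delta^N\to\Omega$, and let $\ell_N\to\ell$ be the lengths. Put

$$\varepsilon_N=-\gamma_N(\Delta),\qquad\pi_k=\kappa_N|\Delta_k|,\qquad\Pi_N=\kappa_N\sum_k|\Delta_k|^2,$$

$$\nu_N=-\frac1T\Big(\sum_{k,i}\sigma_{k,i}\Delta_{k,i}+\Pi_N\Big),\qquad H_k=\min_i(\sigma_{k,i}+\nu_N\tau_i).$$

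Since $\bar D_{k,i}F_N=\sigma_{k,i}+\pi_k+\nu_N\tau_i$, we have

$$H_k+\pi_k\ge-\varepsilon_N\qquad\text{for all }k. \tag{7}$$

*The mesh tends to zero.* A shortest step $k^*$ satisfies $\pi_{k^*}\le\kappa_N\ell_N/N\to0$. Apply (7) at $k^*$, using $\tau_0=1$ and the bound on $\sigma_{k,i}$. This gives $\nu_N\ge-C$. The definition of $\nu_N$ then shows that both $\Pi_N$ and $\nu_N$ are bounded. Hence $h^2\le C/\kappa_N\to0$.

Along a further subsequence, $\nu_N\to\nu'$. By Lemma 3, $\max_k|H_k-H(s_k)|\to0$, where $H=\min_i(\sigma_i+\nu'\tau_i)$.

*The limit is an extremal and the penalty vanishes.* The definition of $\nu_N$ can be written as

$$A_N+\sum_kH_k|\Delta_k|+\Pi_N=0,\qquad A_N:=\sum_{k,i}(\sigma_{k,i}+\nu_N\tau_i-H_k)\Delta_{k,i}\ge0. \tag{8}$$

By (7), $A_N\le\varepsilon_N\ell_N\to0$. Hence $\int\sum_i(\sigma_i+\nu'\tau_i-H)w_i=0$, and $H$ is constant by Lemma 2.

Inequality (7) at $k^*$ gives $H\ge0$, while (8) gives $0\le\lim\Pi_N=-\ell H$. Therefore

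$$H=0,\qquad\Pi_N\to0 .$$

It follows that $\nu'=\nu$ and that $\Omega$ is an extremal.

*The limit is stable.* Let $\alpha$ be continuous with $\int\tau\cdot(\alpha w)=0$. Put $\alpha^N_k=\alpha(s_k)-c_N\tau$, where

$$c_N=\frac1T\sum_{k,i}\tau_i\alpha_i(s_k)\Delta_{k,i}\to0 .$$

Then $\sum\tau_i\alpha^N_{k,i}\Delta_{k,i}=0$, and the definition of $\gamma_N$ gives

$$-C\varepsilon_N\le F_N''[\alpha^N\Delta,\alpha^N\Delta]\le J_N''[\alpha^N\Delta,\alpha^N\Delta]+\|\alpha^N\|_\infty^2\,\Pi_N .$$

By Lemma 3(c), $J''[\alpha w,\alpha w]\ge0$. Continuous functions satisfying the constraint are dense, in $L^1$, among bounded ones satisfying it. This proves (3). ∎

**Observation 2.** A regular extremal is a strict strong local minimizer if the Hessian in Proposition 1(c) is positive definite [3]. To apply this result in the metric $d$, treat $\Omega$ and the constant $\ell$ as additional states.

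Consequently, a regular extremal with nonsingular Hessian is a limit of local minimizers of $(P_N)$ *if and only if* it is a local minimizer of $(P)$. By Theorem 2, exact integration on the uniform grid does not make this distinction.

## 7 An Obstruction to Local Optimality

For degenerate data, no scheme can guarantee locally optimal limits, since the strict local minima of a smooth function of one variable may accumulate at a point that is not a minimum. Such examples disappear under perturbation. We now give one that does not.

**Theorem 4.** *Let $n=8$, $K=\mathbb R^6_+$ and $L=1000$, with no ordinary control. There are data $(f,g,f^0,\xi^0,T)$, with $f,g,f^0$ affine, and there is $\delta>0$ with the following property. Consider any data within $\delta$ of these, where the functions are measured in $C^3$ on the box $[-L,L]^8$ and the initial point lies in the box. Then:*

*(a) For every $k$, the problem $(P)$ has $2^k$ pairwise disjoint wells.*

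*(b) For every sequence $(P_N)$ epi-converging to $(P)$, there is a continuum of feasible controls that are accumulation points of local minimizers of $(P_N)$ and are not local minimizers of $(P)$.*

### 7.1 The Model

The modes are $X_0=f$ and the columns $X_1,\dots,X_6$ of $g$. Define seven nonnegative *stocks* and their total by

$$z_0=T-t,\qquad z_j=x_j+L\quad(1\le j\le6),\qquad r=\sum_{j=0}^6z_j .$$

Let $\lambda=199/200$ and $0<\beta<1$. In the model, mode $i$ moves $z$ with velocity $a_i$ and has cost rate $c_i(z)$:

| $i$ | $a_i$ | $c_i(z)$ |
|---|---|---|
| 0 | $\lambda e_1-e_0$ | $0$ |
| 1 | $\lambda e_2-e_1$ | $z_0+z_3+z_4+z_5+z_6$ |
| 2 | $\frac\lambda2(e_3+e_5)-e_2$ | $z_1$ |
| 3 | $\lambda e_4-e_3$ | $z_2+z_6$ |
| 4 | $\lambda e_1-e_4$ | $z_3+\beta z_5$ |
| 5 | $\lambda e_6-e_5$ | $z_2+z_4$ |
| 6 | $\lambda e_1-e_6$ | $z_5$ |

We take $T=1$ and $z(0)=e_0$. The state $x_7$ is a clock, with $dx_7=-dt$ and $x_7(0)=1$. The state $x_8$ starts at zero and satisfies $\dot x_8=\sum_iw_ic_i$, with $x_7$ in place of $z_0$ so that the system is autonomous. The cost is $f^0=x_8+z_1+\dots+z_6$.

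To *run* mode $i$ means to use it until stock $i$ is empty. A *cycle of type 4* runs the modes $1,2,3,4,5,6$ in that order. A *cycle of type 6* runs $1,2,5,6,3,4$. An *ideal path* is a path of the model that starts at a positive multiple of $e_0$, runs mode 0, and then performs infinitely many cycles.

Cycles of type 6 cost nothing, and cycles of type 4 cost an amount of order $\beta r^2$. We will see that changing the type of a cycle continuously requires a much larger cost. The proof uses three small constants, chosen in the order $\eta$, $\beta$, $\delta$. The constants $C$ and the $O(\cdot)$ terms below do not depend on them.

Consider perturbed data, and parametrize feasible controls on $[0,\ell]$ with $|w|=1$. Then

$$\dot z=\sum_iw_ia_i+O(\delta),\qquad-\tfrac1{100}\le\dot r\le-\tfrac1{400}. \tag{9}$$

Hence $\ell\le500$, and the feasible set is compact. The only faces of the box that can be reached are $z_j=0$, $1\le j\le6$.

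We next remove the part of the perturbed cost that does not vanish at $z=0$. Use the coordinates $(z,\zeta,x_8)$ in space-time, where $\zeta=x_7-z_0$. Along trajectories, $\zeta=O(\delta)$. The vectors $a_i$ are independent, because $\lambda<1$. There is therefore a unique function $V$, affine in $z$, such that on $\{z=0\}$ we have $V=f^0$ and the derivatives $X_iV$ along all seven space-time modes vanish.

In the model, $V=x_8+\zeta\,b\cdot z$ for a constant vector $b$, and $X_iV=c_i(z)$. The perturbation changes $V$ by $O(\delta)$ in $C^2$. Thus

$$X_iV=c_i(z)+O(\delta r),\qquad(f^0-V)(\ell)=r(\ell)+O(\delta r(\ell)).$$

Define the remaining cost and its nonnegative approximation by

$$G(s)=J(\Omega)-V(s),\qquad E(s)=\int_s^\ell\sum_ic_i(z)w_i+(f^0-V)(\ell),$$

and put $e(s)=E(s)/r(s)^2$. The function $E$ is nonincreasing, and

$$|G-E|\le C\delta r^2,\qquad r(\ell)\le2E(s). \tag{10}$$

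Two controls that agree up to $s$ are compared by their values of $G(s)$.

### 7.2 Comparison with Cyclic Continuations

Put $\chi=z_3+z_4+z_5+z_6$.

**Lemma 4.** *Suppose that a feasible trajectory has $r>0$ and $\chi/r=\chi_0\le1/10$ at some point. For any sequence of types, there is a feasible continuation from that point which runs the modes $0,3,4,5,6$ and then performs cycles of those types, each mode being corrected by $O(\delta)$. It ends at $z=0$ and satisfies throughout*

$$G\le\big(3\chi_0+C(\beta'+\delta)\big)r^2 .$$

*Here $\beta'=0$ if all the types are 6, and $\beta'=\beta$ otherwise.*

*Proof.* Let $b^i_j=4^{-k}$, where $k$ is the least number of conversions leading from stock $i$ to stock $j$. Put $b^i_j=0$ if no such sequence exists. In $\sum_jb^i_ja_j$, every component other than those numbered $0$ and $i$ is positive, because production exceeds consumption by a factor of at least $2\lambda$.

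Replace mode $i$ by the normalization of $e_i+C\delta b^i$. By (9), this decreases only stock $i$, so it can be run feasibly.

The run of mode 0 costs $O(\delta r^2)$. The runs of $3,4,5,6$ have total length at most $2\chi+O(\delta r)$, and $c_i\le r$.

In each later run, the stocks in $c_i$, apart from the term $\beta z_5$, have been emptied and have since received only $O(\delta r)$. In a cycle of type 6, this is also true of $z_5$ during the run of mode 4. Thus each cycle costs at most $C(\beta'+\delta)r^2$. Each cycle reduces $r$ by a fixed factor, so we can sum these costs and use (10). ∎

**Lemma 5.** *Suppose that a feasible control has $e(s)\le1/20$, and put $s^+=s+8r(s)$. Then $s^+<\ell$, and there is $s^*\in[s,s^+]$ with $\chi(s^*)/r(s^*)\le2e(s)$ and the following property. If some continuation from $s^*$ given by Lemma 4 does not lower the cost, then*

$$e(s^+)\le0.9\,e(s)+C(\beta'+\delta). \tag{11}$$

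*Moreover, $e\le1.2\,e(s)$ on $[s,s^+]$.*

*Proof.* By (10), $r(\ell)\le r(s)/2$. By (9), $s^+<\ell$ and $r(s^+)\ge0.92\,r(s)$. This also proves the last assertion.

The function $\Psi=z_0+3z_2+2z_3+z_4+2z_5+z_6$ satisfies

$$0\le\Psi\le3r,\qquad\dot\Psi\le4w_1-1+O(\delta).$$

Integrating gives

$$\int_s^{s^+}w_1\ge r(s). \tag{12}$$

Since $\chi\le c_1$, there is $s^*\in[s,s^+]$ with $\chi(s^*)r(s)\le E(s)-E(s^+)$.

If the continuation does not lower the cost, Lemma 4 and (10) give

$$E(s^+)\le E(s^*)\le3\big(E(s)-E(s^+)\big)+C(\beta'+\delta)r(s)^2 .$$

Since $\frac34(0.92)^{-2}<0.9$, this proves (11). ∎

### 7.3 The Code of a Control

For $\rho>0$, let $\mathcal E_\rho$ be the compact set of feasible controls satisfying

$$G(s)\le\eta\max(r(s),\rho)^2\qquad\text{for all }s. \tag{13}$$

For small $\eta$, (13) at $s=\ell$ gives $r(\ell)\le\rho/4$.

**Lemma 6.** *There is $\eta\in(0,1/40]$ such that the following holds for all $\beta$, all $\rho$, and all sufficiently small $\delta$. If $\Omega\in\mathcal E_\rho$ and $r(s)\ge\rho$, then on $[s-20r(s),s+20r(s)]\cap[0,\infty)$ the path $z$ is within $r(s)/100$ of a segment of an ideal path.*

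*Proof.* We first determine the nonnegative paths of the model that satisfy $c_iw_i=0$ a.e. with $\beta=0$. Mode $i$ is blocked while $c_i>0$. It is also unusable while its stock is empty and receives no supply.

Starting from a multiple of $e_0$, only mode 0 can be used until $z_0=0$. From a point in the cone spanned by $e_1,e_2$, only mode 1 can be used until $z_1=0$. Then only mode 2 can be used until $z_2=0$. The path is now at a multiple of $e_3+e_5$.

While $\chi>0$, mode 1 is blocked and mode 2 has no supply. Also

$$\frac{d}{ds}(z_4z_6)\le\lambda(w_3z_6+w_5z_4)=0 .$$

Modes 4 and 6 are blocked while $z_3,z_5>0$. Hence exactly one of the modes 3 and 5 is run, say 3. While $z_4>0$, modes 5 and 6 are blocked, so mode 4 is run. Modes 5 and 6 follow in turn. The other case is symmetric. Thus such a path is ideal from the moment it meets the ray of $e_0$ or the cone of $e_1,e_2$.

Now suppose that the lemma fails along a sequence with $\eta,\delta\to0$. Take the larger window $[s-40r(s),s+20r(s)]\cap[0,\infty)$. It lies in $[0,\ell]$, because $r(\ell)\le r(s)/4$. Rescale the stocks and the parameter by $r(s)$.

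A subsequence converges uniformly, with weakly convergent controls. By (10) and (13), the limit is a path of the kind just studied, and $r\le2$ along it.

If the windows start at $0$, the limit starts on the ray of $e_0$. Otherwise, by the argument for (12), it uses mode 1 within its first 16 units. At such a moment it lies in the cone of $e_1,e_2$. In both cases it is ideal on the smaller window, which is a contradiction. ∎

Fix this $\eta$. Let $\Omega\in\mathcal E_\rho$ and $\vartheta\in[0.1,0.3]$. While $r\ge\rho$, list in order the indices $j\in\{2,4,6\}$ for which $z_j/r>\vartheta$, omitting immediate repetitions. We call this list the *$\vartheta$-itinerary*.

On an ideal path, at most one of these three stocks is positive at any moment, and each excursion of $z_j/r$ exceeds $0.45$. By Lemma 6, the itinerary is well defined. The *code* of $\Omega$ is the list of letters that follow the successive letters 2 in its $0.2$-itinerary. For the continuations of Lemma 4, the code lists the types of the cycles.

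**Lemma 7.** *Let $\rho_k=2^{-k-3}$.*

*(a) Every control in $\mathcal E_{\rho_k}$ has a code of length at least $k$. Its first $k$ letters are locally constant on $\mathcal E_{\rho_k}$.*

*(b) If the code records a letter 4 at $s$, then $e(s')\ge\beta/64$ for some $s'$ with $|s'-s|\le20r(s)$.*

*Proof.* (a) An ideal cycle has length at most $4r$. By Lemma 6, each window $[s,s+20r(s)]$ contributes a new letter to the code, while $r$ falls by less than half. There is therefore a point $s_0$ after the $k$th letter with $r(s_0)\ge2\rho_k$ and $z_j(s_0)/r(s_0)>0.3$ for some $j\in\{2,4,6\}$.

By Lemma 6, every moment with $z_j/r>0.1$ is joined to a moment with $z_j/r>0.3$, and neither of the other two ratios exceeds $0.1$ in between. The $0.1$- and $0.3$-itineraries thus agree up to $s_0$.

For a sufficiently close control, the ratios differ by less than $0.1$ up to the corresponding point. Its $0.2$-itinerary contains the $0.3$-itinerary of $\Omega$ as a subsequence, and is a subsequence of the $0.1$-itinerary. Hence all three agree.

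(b) The approximating ideal cycle has type 4, since otherwise a letter 6 would precede the letter 4. Let $s'$ be the start of its run of mode 4. During that run, the actual path has $z_5\ge r(s)/4$, and $z_4$ falls by at least $0.3\,r(s)$. By (9), $\int w_4\ge r(s)/4$ there. Thus $E(s')\ge\beta r(s)^2/16$, and $r(s')\le2r(s)$. ∎

### 7.4 Proof of Theorem 4

(a) For a word $\omega\in\{4,6\}^k$, let $\mathcal E(\omega)$ consist of the controls in $\mathcal E_{\rho_k}$ whose code begins with $\omega$. By Lemma 7, this set is compact and relatively open in $\mathcal E_{\rho_k}$. Lemma 4, applied at the initial point, shows that it is nonempty when $\beta$ and $\delta$ are small compared with $\eta$.

Let $M_\omega$ be the set of minimizers of $J$ on $\mathcal E(\omega)$, and let $\Omega\in M_\omega$. The same comparison gives $e(0)\le C(\beta+\delta)$.

We claim that $e\le C_2(\beta+\delta)$ at the points $0,0^+,0^{++},\dots$, where $C_2$ is ten times the larger of this constant and the constant in (11). Suppose that the bound holds at $s$, and take $s^*$ from Lemma 5. Continue from $s^*$ with cycles whose types complete the word $\omega$, if it is not yet complete.

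If this lowered the cost, the new control would satisfy (13) before $s^*$, because $G$ would decrease there. It would satisfy (13) after $s^*$ by Lemma 4, provided that $\beta$ and $\delta$ are small compared with $\eta$. Its code would begin with $\omega$, contradicting the minimality of $\Omega$. Hence (11) applies and proves the bound at $s^+$.

Along these points $r$ decreases geometrically, so they exhaust the trajectory and $r(\ell)=0$. Fix $\beta$ so small that, for $\delta\le\beta$, Lemma 5 and (10) give

$$G\le\tfrac\eta2\,r^2\qquad\text{on }[0,\ell].$$

This choice does not depend on $\omega$.

Condition (13) now holds with a margin of at least $\eta\rho_k^2/2$. Every feasible control near $M_\omega$ therefore lies in $\mathcal E_{\rho_k}$, and hence in $\mathcal E(\omega)$. So $M_\omega$ is a well. Different words of length $k$ give disjoint wells.

(b) Let $\omega$ be an infinite word containing infinitely many letters 4, and let $\omega|k$ denote its first $k$ letters. By Lemma 1 and a diagonal argument, there are $k_N\to\infty$ and local minimizers $\Delta^N$ of $(P_N)$ whose distance from $M_{\omega|k_N}$ tends to zero.

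The compact sets $\mathcal E(\omega|k)$ are nested. Hence the sequence has an accumulation point $\Omega$ belonging to all of them. This control has code $\omega$, ends at $z=0$, and satisfies $e\le\eta+C\delta\le1/20$.

Suppose that $\Omega$ were a local minimizer. Replacing its tail from $s^*$ changes it by $O(r(s^*))$ in the metric $d$. So, for $s^*$ near $\ell$, the continuation by cycles of type 6 cannot lower the cost. Iterating (11) with $\beta'=0$ gives

$$\limsup_{s\to\ell}e(s)\le C\delta .$$

By Lemma 7(b), this upper limit is at least $\beta/64$. For $\delta$ small compared with $\beta$, we have a contradiction.

There is a continuum of such words $\omega$, and they give distinct controls. ∎

## 8 Conclusions

We have studied what local minimality of discrete solutions implies in the limit when no uniform radius is assumed. Without state constraints, Euler's scheme on a uniform grid may give only the maximum principle, and exact integration still admits every regular bang-bang extremal as a limit. Freeing and penalizing the steps gives the second-order condition (3) for every limit. With box state constraints, no epi-convergent scheme can guarantee locally optimal limits, even for generic data.

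Two questions are not settled here. Theorem 3 does not cover active state constraints. We also do not know whether the obstruction of Theorem 4 can occur on an open set of problems with polyhedral controls and no state constraints.
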